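\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\smus}{\mathrm{smus}}
\newcommand{\val}{\mathrm{val}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{clm}[theorem]{Claim}

\title{Approximating Smallest Unsatisfiable Subsets:\\ Pathwidth versus Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A smallest unsatisfiable subset of a CNF formula can be found in time double-exponential in the treewidth. We ask whether approximation saves the second exponential, and we find that this depends on the shape of the decomposition. Given a path decomposition of width $k$, ratio $2^k$ is achievable in time $2^{O(k)}n^{O(1)}$. For tree decompositions, ratio $2^{2^k}$ is trivial in the same time. Under the Exponential Time Hypothesis, both ratios are essentially optimal: for every $\varepsilon\in(0,1)$, even time $2^{2^{(1-\varepsilon)k}}n^{O(1)}$ allows neither ratio $2^{o(k)}$ for pathwidth nor ratio $2^{2^{(1-\varepsilon)k}}$ for treewidth. More generally, under the same hypothesis, the best ratio for decompositions of width $k$ and Strahler number $s\le 2^{(1-\varepsilon)k}$ is $2^{\Theta(ks)}$. This last result also holds for smallest abductive explanations when the hypotheses are jointly consistent with the theory.
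\end{abstract}

\section{Introduction}

Satisfiability of a CNF formula of size $n$ and treewidth $k$ can be decided in time $2^{O(k)}n$. Explaining why a formula is unsatisfiable can be far more expensive. Lampis, Mengel and Mitsou~\cite{LMM18} showed that deciding whether a clause belongs to a minimal unsatisfiable subset (MUS) takes time $2^{2^{O(k)}}n$, and that the second exponential is necessary under the Exponential Time Hypothesis (ETH). They proved the same for abduction and several other reasoning problems, and they pointed out that such running times are out of reach even for very small $k$.

Someone who has to read an explanation mainly wants it to be short. Finding a \emph{smallest} MUS is accordingly a well-studied task, see~\cite{IPLM15} and the references there. It too can be solved in time double-exponential in $k$, whereas an \emph{arbitrary} MUS can be found in single-exponential time by deleting clauses one at a time. This leaves a natural question: \emph{how close to a smallest MUS can one get without paying the second exponential?}

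To our knowledge, this question has not been considered. Without width restrictions, Umans~\cite{Umans99} proved polynomial inapproximability for related minimization problems on the second level of the polynomial hierarchy. Fellows, Szeider and Wrightson~\cite{FSW06} studied the exact parameterized complexity of finding small unsatisfiable subsets. The double-exponential and higher lower bounds for treewidth in~\cite{LM17,LMM18,FHP20,Foucaud24} concern exact computation.

The answer turns out to distinguish pathwidth from treewidth. Such distinctions are known for a few exact problems, for example Grundy coloring~\cite{BKLMO22}. There is none for MUS membership, since the hard instances of~\cite{LM17,LMM18} even have small vertex covers.

\paragraph{Our Contributions.}
We measure how much a tree decomposition branches by the Strahler number of its tree, which we call its \emph{rank}. Path decompositions have rank $1$. The table gives our results for a formula that comes with a decomposition of width $k$. Here $\varepsilon\in(0,1)$ is arbitrary and $\delta>0$ depends only on $\varepsilon$.

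\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & ratio achievable in & ratio excluded under ETH in\\
decomposition & time $2^{O(k)}n^{O(1)}$ & time $2^{2^{(1-\varepsilon)k}}n^{O(1)}$\\ \hline
path & $2^k$ & $2^{\delta k}$\\
rank $s\le 2^{(1-\varepsilon)k}$ & $2^{O(ks)}$ & $2^{\delta ks}$\\
arbitrary tree & $2^{2^k}$ & $2^{2^{(1-\varepsilon)k}}$
\end{tabular}
\end{center}

The algorithms work for the incidence graph, and the lower bounds hold already for the primal graph of 3CNF formulas. The exact problem can be solved in time $2^{O(2^k)}n$, so under ETH the ratios in the right column do not even allow a constant factor saving in the top exponent. The ratio $2^{2^k}$ comes from either solving the instance exactly or returning an arbitrary MUS. For treewidth, ETH thus leaves little room to improve on this trivial strategy. We also prove the middle row for smallest abductive explanations, provided that the hypotheses are jointly consistent with the theory.

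The main new ingredient is the reduction behind the first row. A direct encoding of a label cover constraint with $b$ labels has to remember a set of labels, which takes $b$ bits. We spread the constraint over $b^b$ copies of the instance in such a way that $\log b+O(1)$ bits enforce it in most copies. This makes the gap exponential in the width.

The other ingredients adapt known ideas. Our algorithm recursively applies the standard relaxation of label cut that pays separately for every arc with a given label; see e.g.~\cite{ZF16} for that problem. We address constraints by logarithmically many variables as in~\cite{LM17}, and we amplify gaps by substitution as is done for monotone formulas in~\cite{ABMP01}. Coordinate partitions of a grid and the random decoding of label lists are familiar from set cover reductions~\cite{Feige98}. Small automata that check PCP constraints appear in work on shortest reset words~\cite{GS15}.

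\section{Preliminaries}

We write $[b]=\{1,\ldots,b\}$, and logarithms are binary. By the sparsification lemma, ETH implies that satisfiability of 3CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$~\cite{IPZ01}. An algorithm \emph{approximates} a quantity $x$ \emph{within} $\rho$ if it returns a number between $x$ and $\rho x$. Our lower bounds hold for this weak notion, while our algorithms also return solutions.

\subsection{Treewidth}

A \emph{tree decomposition} of a graph is a rooted tree whose nodes $t$ carry sets $B_t$ of vertices, called \emph{bags}. Both ends of every edge lie in a common bag, and the bags containing any given vertex form a nonempty subtree. The \emph{width} is the largest bag size minus one.

Leaves have \emph{rank} $1$. If the largest rank among the children of a node is $r$, then the node has rank $r$ when only one child attains it, and rank $r+1$ otherwise. The rank of a decomposition is that of its root. A \emph{path decomposition} is a decomposition of rank $1$. We will often \emph{insert a path above} a node $t$, that is, put a sequence of new nodes between $t$ and its parent, or above $t$ if it is the root. This does not change the rank.

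We call a decomposition \emph{nice} if the root and the leaves have empty bags and each inner node is of one of three kinds. An \emph{introduce} node adds one vertex to the bag of its only child. A \emph{forget} node removes one vertex from the bag of its only child. A \emph{join} node has two children, both with the same bag as itself.

The usual conversion to a nice decomposition need not increase the rank. We replace a node with several children by a chain of joins that starts with a child of largest rank $r$ and adds the other children one by one. The rank along this chain becomes $r+1$ only if a second child has rank $r$, and it never grows further. All other steps of the conversion only add paths.

\subsection{CNF formulas}

We treat a CNF formula $\phi$ as a set of clauses over the variables $\var(\phi)$. Its \emph{primal graph} joins two variables if they share a clause. Its \emph{incidence graph} joins each clause to the variables that occur in it. Formulas always come with a decomposition of one of these graphs, and $n$ denotes the total size of the input. We call $\phi$ a \emph{projection} of $\phi'$ if its models are exactly the restrictions to $\var(\phi)$ of the models of $\phi'$. For a set $S$ of variables, $\phi\land S$ stands for $\phi\land\bigwedge_{x\in S}x$.

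\begin{lemma}\label{lem:convert}
From a CNF formula $\phi$ with a primal decomposition of width $k$ and rank $s$, one can compute in polynomial time
\begin{itemize}
\item[a)] an incidence decomposition of $\phi$ of width at most $k+1$ and rank $s$;
\item[b)] a 3CNF formula that has $\phi$ as a projection, with a primal decomposition of width at most $k+2$ and rank $s$.
\end{itemize}
\end{lemma}
\begin{proof}
The variables of a clause $C$ form a clique, so they lie in some bag $B_t$ of the given decomposition. For a), insert the bag $B_t\cup\{C\}$ above $t$. For b), replace $C=\ell_1\lor\dots\lor\ell_r$ with $r>3$ by the clauses $\neg y_0$, $y_r$ and $y_{i-1}\lor\ell_i\lor\neg y_i$ for $i\in[r]$, where the $y_i$ are fresh. Insert the path of bags $B_t\cup\{y_{i-1},y_i\}$, $i\in[r]$, above $t$.
\end{proof}

\subsection{From decompositions to states}\label{sec:states}

We recall the standard dynamic program for satisfiability, compare~\cite{SS10}. Fix a nice incidence decomposition of $\phi$ of width $k$. For a node $t$, let $X_t$ be the set of variables that appear in bags of the subtree of $t$. Let $F_t$ be the set of clauses that appear in these bags but not in $B_t$. All variables of clauses in $F_t$ belong to $X_t$. At a join node, $F_t$ is the disjoint union of the corresponding sets of the children.

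A \emph{state} at $t$ is a map $\alpha:B_t\to\{0,1\}$. The state of an assignment to $X_t$ records the values of the variables in $B_t$ and, for each clause in $B_t$, whether it is satisfied by a variable of $X_t\setminus B_t$. For $K\subseteq\phi$, let $R_t(K)$ be the set of states of those assignments to $X_t$ that satisfy $K\cap F_t$. Enlarging $K$ can only shrink $R_t(K)$, and $K$ is unsatisfiable if and only if $R_t(K)=\emptyset$ at the root.

At a leaf, $R_t(K)$ consists of the empty state. At a node $t$ with a child $t'$, it consists of the states obtained from the states $\alpha'\in R_{t'}(K)$ by the following \emph{transitions}.
\begin{itemize}
\item \textbf{Introduce a variable:} extend $\alpha'$ by either value.
\item \textbf{Introduce a clause:} extend $\alpha'$ by the value $0$.
\item \textbf{Forget a variable $x$:} set to $1$ all clauses in the bag that are satisfied by the value $\alpha'(x)$, and drop $x$.
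\item \textbf{Forget a clause $C$:} drop $C$. If $\alpha'(C)=0$ and no variable in the bag satisfies $C$ under $\alpha'$, we call this a \emph{$C$-transition}. A $C$-transition is available only if $C\notin K$.
\item \textbf{Join with a second child $c$:} choose a state $\beta$ at $c$ that agrees with $\alpha'$ on the variables, and take the pointwise disjunction of $\alpha'$ and $\beta$. This \emph{$(c,\beta)$-transition} is available only if $\beta\in R_c(K)$.
\end{itemize}
Each clause $C$ is forgotten exactly once, so there are at most $2^k$ $C$-transitions. A join node has at most $4^{k+1}$ transitions. In particular, satisfiability of any $K\subseteq\phi$ can be tested in time $2^{O(k)}n$.

\section{Label Cover}\label{sec:lc}

All our lower bounds start from label cover. An instance $\Gamma$ consists of a bipartite multigraph $(V_1\cup V_2,E)$ without isolated vertices, a set $\Sigma$ of labels for $V_1$, the set $[b]$ of labels for $V_2$, and a possibly partial map $\pi_e:\Sigma\to[b]$ for every edge $e$. We write edges as $uv$ with $u\in V_1$ and $v\in V_2$. A labeling satisfies $e=uv$ if $\pi_e$ maps the label of $u$ to the label of $v$. Let $\val(\Gamma)$ be the largest fraction of edges that a labeling can satisfy. We use the main theorem of Moshkovitz and Raz in the following form.

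\begin{theorem}[\cite{MR10}]\label{thm:MR}
There is a constant $c_0\ge1$ such that, given a 3CNF formula $\chi$ with $m$ clauses and $\eta$ with $m^{-1/c_0}\le\eta\le1/2$, one can compute a label cover instance $\Gamma$ with
\[|E|\le m^{1+o(1)}\eta^{-c_0},\qquad \log|\Sigma|\le\eta^{-c_0},\qquad b\le\eta^{-c_0}\]
in time polynomial in $m$ and $2^{\eta^{-c_0}}$. If $\chi$ is satisfiable, then $\val(\Gamma)=1$. Otherwise $\val(\Gamma)\le\eta$.
\end{theorem}

We assume throughout that every $\pi_e$ is defined on at least one label, since otherwise $\chi$ is recognized as unsatisfiable at once.

\subsection{From label cover to pathwidth}

Let $T$ be a CNF formula and let $H\subseteq\var(T)$ be a set of \emph{hypotheses}. A set $S\subseteq H$ is a \emph{conflict} if $T\land S$ is unsatisfiable. We denote the smallest size of a conflict by $\mu(T,H)$.

We would like a set of hypotheses to give every vertex a list of labels, and to be a conflict when every edge can be satisfied from these lists. A model would then have to certify that two subsets of $[b]$ are disjoint, which is too expensive. We therefore use many copies of the lists and let each test inspect only one element of $[b]$ in each copy.

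\begin{lemma}\label{lem:path}
Given a label cover instance $\Gamma$, one can compute in time $b^b\,\poly(|E|,|\Sigma|,b)$ a CNF formula $T$, a set $H$ of hypotheses that is itself a conflict, and a primal path decomposition of $T$ of width at most $\log(b|E|)+13$. With $q=2|E|b^b$, the following holds for every $g\ge1$.
\begin{itemize}
\item[a)] If $\val(\Gamma)=1$, then $\mu(T,H)\le q$.
\item[b)] If $\val(\Gamma)\le 1/(64g^2)$, then $\mu(T,H)>gq$.
\end{itemize}
\end{lemma}
\begin{proof}
We call the words $\omega\in[b]^b$ \emph{copies}. For every copy $\omega$, vertex $x$ and label $a$ of $x$, the set $H$ contains a \emph{group} of $\deg(x)$ hypotheses. Given $S\subseteq H$, let the list $L_\omega(x)$ consist of those labels $a$ for which the group of $(\omega,x,a)$ is entirely contained in $S$. Then
\begin{equation}\label{eq:cost}
|S|\ \ge\ \sum_{\omega}\sum_{uv\in E}\bigl(|L_\omega(u)|+|L_\omega(v)|\bigr).
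\end{equation}
For $e=uv$ and $\sigma\in[b]$, say that $\omega$ \emph{supports} $(e,\sigma)$ if $\sigma\in L_\omega(v)$ and $\pi_e(a)=\sigma$ for some $a\in L_\omega(u)$. For $e\in E$ and $0\le j<b$, define the monotone Boolean function
\[f_{e,j}(S)=\bigwedge_{p\in[b]^j}\ \bigvee_{\sigma\in[b]}\ \bigwedge_{\omega\text{ with prefix }p\sigma}\bigl[\omega\text{ supports }(e,\sigma)\bigr].\]
We call $S$ \emph{valid} if all these $b|E|$ functions are true. The set $H$ is valid, because we may choose any $\sigma$ in the image of $\pi_e$. We first prove a) and b) for the smallest size of a valid set.

For a), take a labeling that satisfies all edges, and select the groups of its labels in every copy. The resulting set has size $q$. It is valid, since for $e=uv$ we can always let $\sigma$ be the label of $v$.

For b), suppose that $S$ is valid and $|S|\le gq$. Call $(\omega,e)$ \emph{good} if $\omega$ supports $(e,\sigma)$ for some $\sigma$. Fix $e$ and draw a uniformly random copy $\omega$ letter by letter. When the first $j<b$ letters form the word $p$, the fact that $f_{e,j}(S)$ is true gives a letter $\sigma$ such that all copies with prefix $p\sigma$ support $(e,\sigma)$. The next letter equals $\sigma$ with probability $1/b$, and in that case $(\omega,e)$ is good whatever letters follow. Hence $(\omega,e)$ is good with probability at least $1-(1-1/b)^b>1/2$.

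Now let $e=uv$ be uniformly random as well. By~\eqref{eq:cost}, the expectation of $|L_\omega(u)|+|L_\omega(v)|$ is at most $2g$, so this sum exceeds $8g$ with probability at most $1/4$. Thus, with probability greater than $1/4$, the pair $(\omega,e)$ is good and $|L_\omega(u)|\cdot|L_\omega(v)|\le16g^2$. Choose a random copy, and label the vertices independently and uniformly from their lists in that copy, or arbitrarily if a list is empty. The expected fraction of satisfied edges is greater than $1/(64g^2)$. This proves b).

It remains to construct $T$.

\begin{clm}
Within the stated time and width, one can construct a CNF formula $T$ whose conflicts are exactly the valid sets.
\end{clm}

Order $H$ as $h_1,\ldots,h_N$ so that the copies appear in lexicographic order and every group is consecutive. Then copies with a common prefix are consecutive. Fix $(e,j)$ with $e=uv$. While we read a copy $\omega$, the only $\sigma$ that matters for $f_{e,j}$ is the $(j+1)$-st letter of $\omega$. Hence we can evaluate $f_{e,j}(S)$ in one pass with six bits of memory, which record whether
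\begin{enumerate}
\item all hypotheses read so far in the current group are in $S$;
\item a label $a\in L_\omega(u)$ with $\pi_e(a)=\sigma$ has been found in the current copy;
\item $\sigma\in L_\omega(v)$ has been found in the current copy;
\item all completed copies with the current prefix $p\sigma$ support $(e,\sigma)$;
\item some completed letter satisfies the disjunction for the current $p$;
\item the disjunction was satisfied for all completed $p$.
\end{enumerate}
The new memory content after step $i$ is a function of $(e,j)$, of $i$, of the old content and of whether $h_i\in S$. After step $N$, the sixth bit equals $f_{e,j}(S)$.

Take a set $Z$ of $\lceil\log(b|E|)\rceil$ address variables and a surjection from their assignments onto the pairs $(e,j)$. Take also sets $Y_0,\ldots,Y_N$ of six variables each. The formula $T$ has unit clauses that set $Y_0$ to the initial memory content and the sixth variable of $Y_N$ to false. For each $i\in[N]$, it has one clause excluding each assignment to
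\[Z\cup Y_{i-1}\cup Y_i\cup\{h_i\}\]
that violates step $i$ of the pass addressed by $Z$. These $N$ sets form a path decomposition of width $|Z|+12$. There are $O(b|E|N)$ clauses, and $N=b^b|E|(|\Sigma|+b)$, which gives the running time.

By construction, $T\land S$ is satisfiable if and only if some $f_{e,j}$ is false on some superset of $S$. By monotonicity, this holds if and only if $S$ is not valid.
\end{proof}

\subsection{From pathwidth to treewidth}

Branching allows us to raise the gap to a power at almost no cost in width. Given a formula $T'$ and a variable $o$, we say that $S$ \emph{explains} $o$ if $T'\land S\land\neg o$ is unsatisfiable.

\begin{lemma}\label{lem:power}
Let $T$ be a CNF formula with a primal path decomposition of width $k_0$, of total size $n_0$, and let its set $H$ of hypotheses be a conflict. For every $s\ge1$, one can compute in time $n_0^{O(s)}$ a CNF formula $T_s$, a set $H_s$ of hypotheses and a variable $o\notin H_s$ such that
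\begin{itemize}
\item[a)] the all-true assignment satisfies $T_s$;
\item[b)] the smallest subset of $H_s$ that explains $o$ has size $\mu(T,H)^s$;
\item[c)] $T_s$ comes with a primal decomposition of width at most $k_0+1$ and rank at most $s$ whose root bag contains $o$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $T_1=\{C\lor o\mid C\in T\}$ for a fresh variable $o$, let $H_1=H$, and add $o$ to all bags. This settles $s=1$.

For the inductive step, take for every $h\in H$ a copy $(T_s^h,H_s^h)$ of $(T_s,H_s)$ in which $o$ is renamed to $h$ and all other variables are fresh. Set
\[T_{s+1}=T_1\cup\bigcup_{h\in H}T_s^h,\qquad H_{s+1}=\bigcup_{h\in H}H_s^h.\]
Property a) and the running time are immediate. For c), make the root of the decomposition of $T_s^h$ a child of a node on the path for $T_1$ whose bag contains $h$. By induction from the bottom of this path, each of its nodes has at most one child of rank $s+1$ and none of larger rank. So the rank is at most $s+1$.

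For b), let $S\subseteq H_{s+1}$, and let $I$ be the set of those $h\in H$ for which $S\cap H_s^h$ explains $h$ in $T_s^h$. We show that $S$ explains $o$ if and only if $I$ is a conflict of $T$. If $I$ is a conflict, then every model of $T_{s+1}\land S$ makes $I$ true, so it falsifies a clause of $T$ and must make $o$ true. If $I$ is not a conflict, take a model of $T\land I$ and set $o$ to false. For every $h$ that is true in this model, set all variables of $T_s^h$ to true. Every $h$ that is false lies outside $I$, so we can use a model of $T_s^h\land(S\cap H_s^h)\land\neg h$. Together these assignments satisfy $T_{s+1}\land S\land\neg o$.

The sets $H_s^h$ are disjoint, and by induction the cheapest way to put $h$ into $I$ uses $\mu(T,H)^s$ elements of $H_s^h$. Hence the minimum size of $S$ is $\mu(T,H)^{s+1}$.
\end{proof}

\section{Minimal Unsatisfiable Subsets}

A \emph{MUS} of an unsatisfiable CNF formula $\phi$ is an inclusion-minimal unsatisfiable subset of its clauses. We write $\smus(\phi)$ for the smallest number of clauses in a MUS. For bounded treewidth, $\smus(\phi)$ can be computed in linear time by the optimization version of Courcelle's Theorem~\cite{ALS91}. We first record the routine explicit bound and the trivial approximation that follows from it.

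\begin{proposition}\label{prop:exact}
Given an unsatisfiable CNF formula $\phi$ with an incidence decomposition of width $k$, one can compute a smallest MUS in time $2^{O(2^k)}n$, and a MUS with at most $2^{2^k}\smus(\phi)$ clauses in time $2^{O(k)}n^{O(1)}$.
\end{proposition}
\begin{proof}
For every node $t$ of a nice decomposition and each of the at most $2^{2^{k+1}}$ sets $R$ of states, store the least size of a set $K\subseteq F_t$ with $R_t(K)=R$. By Section~\ref{sec:states}, $R_t(K)$ is determined by the corresponding sets at the children and, if $t$ forgets a clause $C$, by whether $C\in K$. So each table can be computed in time $2^{O(2^k)}$. The entry for $R=\emptyset$ at the root is $\smus(\phi)$, and a solution is found by tracing back.

If $n\ge2^{2^k}$, this algorithm runs in polynomial time. Otherwise every MUS has fewer than $2^{2^k}$ clauses. We find one by going through the clauses and deleting each one whose removal leaves the formula unsatisfiable.
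\end{proof}

For small rank one can do much better. We allow weights, which we will need for abduction. Let
\[\rho(k,s)=2^k\cdot4^{(k+1)(s-1)}.\]

\begin{theorem}\label{thm:upper}
There is an algorithm that, given an unsatisfiable CNF formula with nonnegative integer clause weights and an incidence decomposition of width $k$ and rank $s$, computes in time $2^{O(k)}n^{O(1)}$ a MUS whose weight is at most $\rho(k,s)$ times the minimum. For path decompositions the ratio is $2^k$.
\end{theorem}
\begin{proof}
Make the decomposition nice, and write $w(K)$ for the weight of a set $K$ of clauses. Say that $K$ \emph{kills} $(t,\alpha)$ if $\alpha\notin R_t(K)$. We give a recursive procedure for a node $t$ of rank $r$. For every state $\alpha$ such that $(t,\alpha)$ can be killed, it returns a set $K(t,\alpha)\subseteq F_t$ that kills $(t,\alpha)$ and has weight at most $\rho(k,r)$ times the minimum. For all other states it returns nothing.

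Descend from $t$ to a leaf, always moving to a child of largest rank. Call the visited nodes the \emph{spine} of $t$. Every join node on the spine has a \emph{side child} that is not on the spine. Side children have rank at most $r-1$, and we first apply the procedure to all of them.

Next we build a directed network. Its vertices are the pairs of a spine node and a state at that node. Its source is the empty state at the leaf. It has one arc for every transition between consecutive spine nodes, with parallel arcs allowed. The \emph{price} of a $C$-transition is the set $\{C\}$. The price of a $(c,\beta)$-transition is the set $K(c,\beta)$, if that set exists. The capacity of an arc is the weight of its price, or infinity if it has no price.

Say that $K$ \emph{blocks} the $C$-transitions with $C\in K$ and the $(c,\beta)$-transitions such that $K$ kills $(c,\beta)$. By Section~\ref{sec:states} and induction along the spine,
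\begin{equation}\label{eq:cut}
\begin{gathered}
K\text{ kills }(t,\alpha)\text{ if and only if the arcs blocked by }K\\
\text{meet every path from the source to }(t,\alpha).
\end{gathered}
\end{equation}
For each $\alpha$, compute a minimum cut between the source and $(t,\alpha)$. If there is no cut of finite capacity, return nothing. Otherwise let $K(t,\alpha)$ be the union of the prices of the arcs in the cut. This set blocks all these arcs, so it kills $(t,\alpha)$ by~\eqref{eq:cut}. Its weight is at most the capacity of the cut.

To bound this capacity, let $K^*$ be any set that kills $(t,\alpha)$. By~\eqref{eq:cut}, the arcs it blocks form a cut. A clause $C\in K^*$ that is forgotten on the spine contributes at most $2^kw(C)$ to the capacity. For a side child $c$, there are at most $4^{k+1}$ blocked $(c,\beta)$-transitions, counted over all $\beta$. For each of them, $K^*\cap F_c$ kills $(c,\beta)$. So by induction $K(c,\beta)$ exists and has weight at most $\rho(k,r-1)\,w(K^*\cap F_c)$. Thus $c$ contributes at most $\rho(k,r)\,w(K^*\cap F_c)$. The sets $F_c$ are disjoint from each other and from the clauses forgotten on the spine. The total capacity is therefore at most $\rho(k,r)\,w(K^*)$. This argument includes the base case $r=1$, in which there are no side children.

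At the root, the sets that kill the empty state are exactly the unsatisfiable sets. We shrink the set returned there to a MUS by deleting clauses one at a time. The spines used in the recursion partition the tree, and each requires at most $2^{k+1}$ minimum cut computations in a network of size $2^{O(k)}n$. This gives the running time.
\end{proof}

We remark that for a path decomposition the algorithm computes a single minimum cut. With unit weights, an integral maximum flow then yields at least $\smus(\phi)$ assignments such that no clause is falsified by more than $2^k$ of them. These assignments certify the approximation ratio.

We now show that a factor $2^{\Omega(k)}$ must be lost for every level of branching.

\begin{theorem}\label{thm:lower}
Assume ETH. For every $\varepsilon\in(0,1)$ there is a $\delta>0$ with the following property. Let $s(k)$ be an integer function that is computable in time $2^{O(k)}$ and satisfies $1\le s(k)\le2^{(1-\varepsilon)k}$. Then there is no algorithm that, given $k$ and an unsatisfiable 3CNF formula $\phi$ with a primal decomposition of width at most $k$ and rank at most $s(k)$, approximates $\smus(\phi)$ within $2^{\delta k s(k)}$ in time $2^{2^{(1-\varepsilon)k}}n^{O(1)}$.
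\end{theorem}
\begin{proof}
Decreasing $\varepsilon$ and increasing $c_0$ if necessary, we may assume that both are rational. Set $\lambda=\varepsilon/10$, $\gamma=\lambda/(3c_0)$ and $\delta=\gamma/2$. Let $\chi$ be a 3CNF formula with $m$ clauses, where $m$ is sufficiently large, and set
\[g=\lceil m^\gamma\rceil,\qquad \eta=\frac1{64g^2},\qquad k=\lfloor(1+4\lambda)\log m\rfloor,\qquad s=s(k).\]
Then $\eta^{-c_0}\le m^\lambda$. So Theorem~\ref{thm:MR} gives an instance $\Gamma$ with $|E|\le m^{1+2\lambda}$, $\log|\Sigma|\le m^\lambda$ and $b\le m^\lambda$.

Apply Lemma~\ref{lem:path} to $\Gamma$, then Lemma~\ref{lem:power}, and then Lemma~\ref{lem:convert}~b). We obtain a 3CNF formula $T'$ that has $T_s$ as a projection, with a primal decomposition of width at most $\log(b|E|)+16$ and rank at most $s$. The formula $T'\land H_s$ is satisfiable. Let $\nu$ be the smallest size of a subset of $H_s$ that explains $o$ in $T'$. Then $\nu=\mu(T,H)^s$ is finite, and
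\begin{equation}\label{eq:gap}
\nu\le q^s\ \text{ if $\chi$ is satisfiable},\qquad \nu>g^sq^s\ \text{ otherwise}.
\end{equation}

A MUS also has to pay for the clauses of $T'$, so we make the hypotheses expensive. Let $W\ge2$ be the number of clauses of $T'\land\neg o$. We obtain $\phi$ from $T'\land\neg o$ by adding, for every $h\in H_s$, a \emph{chain} of $W$ clauses
\[y^h_1,\quad y^h_1\to y^h_2,\quad\ldots,\quad y^h_{W-1}\to y^h_W,\]
where $y^h_W=h$ and the other variables are fresh. We claim that
\begin{equation}\label{eq:chain}
W\nu\ \le\ \smus(\phi)\ \le\ W(\nu+1).
\end{equation}
For the upper bound, take $T'\land\neg o$ and the chains of a smallest set that explains~$o$. For the lower bound, let $K\subseteq\phi$ and let $S$ be the set of hypotheses whose chains lie entirely in $K$. Suppose that $T'\land S\land\neg o$ has a model. Extend it by making all variables of complete chains true. In every other chain choose a clause missing from $K$, say the one with positive literal $y_i^h$. Make the fresh variables $y_j^h$ true for $j<i$ and false for $j\ge i$. This satisfies all other clauses of the chain, whatever the value of $h$, so $K$ is satisfiable. Hence an unsatisfiable $K$ contains at least $\nu$ complete chains, which proves~\eqref{eq:chain}.

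To decompose $\phi$, choose for every $h\in H_s$ a bag $B_t$ of the decomposition of $T'$ that contains $h$, and insert the path of bags $B_t\cup\{y_i^h,y_{i+1}^h\}$ above $t$. The rank remains at most $s$, and the width is at most
\[\log(b|E|)+18\ \le\ (1+3\lambda)\log m+18\ \le\ k.\]

By~\eqref{eq:gap} and~\eqref{eq:chain}, we have $\smus(\phi)\le2Wq^s$ if $\chi$ is satisfiable and $\smus(\phi)>Wg^sq^s$ otherwise. Since $k\le1.4\log m$ and $m$ is large,
\[g^s/2\ \ge\ 2^{(\gamma\log m-1)s}\ \ge\ 2^{\delta ks}.\]
So an approximation within $2^{\delta ks}$ decides whether $\chi$ is satisfiable.

It remains to bound the time. We have
\[s\ \le\ 2^{(1-\varepsilon)k}\ \le\ m^{(1-10\lambda)(1+4\lambda)}\ \le\ m^{1-6\lambda}.\]
The output of Lemma~\ref{lem:path} is computed in time $2^{O(m^\lambda\log m)}$. The size $n$ of the final instance and the time to construct it are therefore at most $2^{O(sm^\lambda\log m)}=2^{o(m)}$. An algorithm as in the statement would run in time $2^{m^{1-6\lambda}}n^{O(1)}=2^{o(m)}$, contradicting ETH.
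\end{proof}

The two extreme choices of $s$ give the bounds for pathwidth and treewidth.

\begin{corollary}\label{cor:extreme}
Assume ETH. For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that no algorithm with running time $2^{2^{(1-\varepsilon)k}}n^{O(1)}$ approximates $\smus(\phi)$ for 3CNF formulas
\begin{itemize}
\item[a)] within $2^{\delta k}$, given a primal path decomposition of width at most $k$; or
\item[b)] within $2^{2^{(1-\varepsilon)k}}$, given a primal tree decomposition of width at most $k$.
\end{itemize}
\end{corollary}
\begin{proof}
We may again assume that $\varepsilon$ is rational. For a), take $s(k)=1$. For b), take $s(k)=\lfloor2^{(1-\varepsilon)k}\rfloor$. Then $\delta ks(k)\ge2^{(1-\varepsilon)k}$ for all but finitely many $k$, and for the remaining values Proposition~\ref{prop:exact} solves the problem exactly.
\end{proof}

For polynomial time, this gives an abrupt transition at treewidth $\log\log n$.

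\begin{corollary}
Consider unsatisfiable CNF formulas given with a primal decomposition of width $k$. In polynomial time, one can compute $\smus(\phi)$ exactly if $k\le\log\log n+O(1)$, and within $(\log n)^{O(1)}$ if $k=O(\log\log n)$ and the decomposition is a path. Under ETH, for every $\varepsilon\in(0,1)$, no polynomial time algorithm approximates $\smus(\phi)$ within $2^{(\log n)^{1-\varepsilon}}$ for tree decompositions with $k\le(1+\varepsilon)\log\log n$.
\end{corollary}
\begin{proof}
The algorithms follow from Lemma~\ref{lem:convert}~a), Proposition~\ref{prop:exact} and Theorem~\ref{thm:upper}. Suppose that the last statement fails, and take any instance of size $n$ and width at most $k$. If $n\ge2^{2^k}$ or $k$ is below a suitable constant, solve it exactly in polynomial time. Otherwise, add unit clauses on fresh variables until the size $n'$ is at least $2^{2^{k/(1+\varepsilon)}}$. This changes neither the MUSes nor the width. Now $k\le(1+\varepsilon)\log\log n'$ and $\log n'=O(2^k)$. The assumed algorithm thus achieves ratio $2^{O(2^{(1-\varepsilon)k})}$ in time $2^{O(2^{k/(1+\varepsilon)})}n^{O(1)}$. This contradicts Corollary~\ref{cor:extreme}~b) for $\varepsilon/3$.
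\end{proof}

\section{Abduction}

An instance of propositional abduction consists of a CNF formula $T$, a set $H\subseteq\var(T)$ of hypotheses and a set $M\subseteq\var(T)$ of manifestations. An \emph{explanation} is a set $S\subseteq H$ such that $T\land S$ is satisfiable and entails every variable in $M$. Under ETH, just deciding whether an explanation exists takes time double-exponential in the treewidth~\cite{LMM18}, so in general no ratio can be achieved faster.

We therefore consider instances in which $T\land H$ is satisfiable. For them, an explanation exists if and only if $H$ is one, which can be tested in single-exponential time. The difficulty lies entirely in finding a small one.

\begin{theorem}\label{thm:abduction}
Consider abduction instances that have an explanation and in which $T\land H$ is satisfiable.
\begin{itemize}
\item[a)] Given an incidence decomposition of $T$ of width $k$ and rank $s$, one can compute in time $2^{O(k)}n^{O(1)}$ an explanation whose size is at most $\rho(k+2,s)$ times the minimum.
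\item[b)] Assume ETH, and let $\varepsilon$, $\delta$ and $s(k)$ be as in Theorem~\ref{thm:lower}. No algorithm approximates the minimum size of an explanation within $2^{\delta ks(k)}$ in time $2^{2^{(1-\varepsilon)k}}n^{O(1)}$, even if $|M|=1$ and $T$ is a 3CNF formula given with a primal decomposition of width at most $k$ and rank at most $s(k)$.
\end{itemize}
\end{theorem}
\begin{proof}
a) A hypothesis that is a unit clause of $T$ is never needed, so we remove such hypotheses from $H$. Give weight $0$ to the clauses of $T$ and to the clause $\bigvee_{x\in M}\neg x$, and add a unit clause $h$ of weight $1$ for every $h\in H$. Put the clause for $M$ into all bags, and insert a bag for each new unit clause as in Lemma~\ref{lem:convert}~a). The width grows by at most $2$ and the rank is unchanged. Since $T\land H$ is satisfiable, the clauses of weight $1$ in any unsatisfiable subset form an explanation. Conversely, any explanation together with all clauses of weight $0$ is unsatisfiable. Now apply Theorem~\ref{thm:upper}.

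b) Use the theory $T'$, the hypotheses $H_s$ and the manifestation $o$ from the proof of Theorem~\ref{thm:lower}. There $T'\land H_s$ is satisfiable, the gap is given by~\eqref{eq:gap}, and the bounds on width, rank and time apply unchanged.
\end{proof}

\section{Conclusion}

Under ETH, the quality of the unsatisfiable subsets that can be found in single-exponential time depends on both the width $k$ and the rank $s$ of the given decomposition. For $s\le2^{(1-\varepsilon)k}$, the best ratio is $2^{\Theta(ks)}$. For pathwidth, approximation thus removes one exponential from the running time. For treewidth, it only moves that exponential into the ratio.

Two quantitative questions remain. For pathwidth, we have not determined the constant in the exponent: our algorithm achieves $2^k$, while the constant $\delta$ in the lower bound depends on Theorem~\ref{thm:MR}. Is ratio $2^{k/2}$ achievable in single-exponential time? For treewidth, one may ask whether Corollary~\ref{cor:extreme}~b) extends to ratio $2^{o(2^k)}$ in time $2^{o(2^k)}n^{O(1)}$.

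\end{document}
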